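# Learning to reconstruct from saturated data when the sensor is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised methods for declipping use invariance to amplitude in place of ground truth, but they require the response of the sensor to be known. We prove that the same invariance also determines the response. Consider signals from an arbitrary $k$-dimensional set in generic position, whose amplitude has a density. Measurements with more than $k$ unsaturated entries, provided that they cover the range of the sensor, identify the response up to an unavoidable gamma curve. The threshold $k$ is sharp. The response need not be smooth, the gain may vary over an arbitrarily short interval, and every training sample may be clipped. Without genericity, we show that exactly three further families of ambiguities can occur. For analytic signal models we also identify the whole signal distribution and recover every signal. Finally, we give a convex self-supervised loss that estimates smooth responses consistently.

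## 1 Introduction

Microphones, amplifiers and cameras respond nonlinearly to their input and saturate when it is large. Their measurements follow the forward equation
$$y=\eta(x),\tag{1}$$
where $x\in\mathbb R^m$ is the signal and the nondecreasing function $\eta$ acts on each entry. Supervised methods learn to invert (1) from pairs $(x,y)$, which requires a second and better sensor. Sechaud et al. (2026) showed that such pairs can be avoided if the signal distribution is approximately invariant to amplitude. They proved that a conic signal set is determined by its hard-clipped image, and proposed a loss that performs nearly as well as supervision.

Two difficulties remain.

*(i)* The response $\eta$ must be known. A real sensor bends the signal before clipping it, and measuring this curve calls for controlled reference signals. In the high-dynamic range (HDR) experiment of Sechaud et al., the target is the image after the camera curve, so that curve is never undone.

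*(ii)* Their identification argument needs exact invariance under all gains and uses only signals with no clipped entry. In their music and HDR experiments, however, every training sample is clipped.

We address both difficulties. A wrong response that explains the data would provide a second way of changing the amplitude of a signal. Two such motions of the line nearly always combine to move one entry while leaving the others in place, which is impossible if the entries satisfy any relation. Our contributions are threefold:

- We list all the ambiguities of an unknown response (Theorem 1). For generically oriented $k$-dimensional models, we show that more than $k$ unsaturated entries remove all of them except gamma, and that $k$ entries do not (Theorem 2).
- We prove model identification and signal recovery for analytic models, even when the response is unknown and all samples are clipped (Theorem 3).
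- We give a convex loss that is finite only at the true response, up to gamma, and prove that its empirical minimizers converge (Theorem 4).

Section 2 reviews related work. Section 3 contains the identification results, Section 4 the loss, and Section 5 two examples. Theorems 1 and 2 are proved in the appendices.

## 2 Related work

### 2.1 Self-supervised learning for inverse problems

Equivariant imaging learns from incomplete measurements by using invariance of the signal set (Chen et al., 2021). Conditions for model identification are known for linear operators (Tachella et al., 2023), one-bit measurements (Tachella and Jacques, 2023) and clipping (Sechaud et al., 2026). Tachella and Davies (2026) survey the area. These identification theorems assume a known forward operator.

### 2.2 Blind restoration of audio and HDR images

A camera curve can be estimated from registered exposures of one scene (Debevec and Malik, 1997). Grossberg and Nayar (2003) described the gamma and self-similar ambiguities of that problem, and both have counterparts below. We never observe the same signal twice. Single-image calibration relies on a specific linear model, such as the mixing of colors along edges (Lin et al., 2004). Recent blind methods for audio (Švento et al., 2025) and images (Liu et al., 2026) use a diffusion prior trained on clean data.

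### 2.3 Identification guarantees for unknown nonlinearities

The closest results concern post-nonlinear mixtures. They assume independent sources (Taleb and Jutten, 1999), sources in a simplex (Yang et al., 2020), or signals in a linear subspace (Lyu and Fu, 2022). They allow a different distortion in each channel, whereas we use a common one, as in (1). On the other hand, they need a linear signal model and invertible distortions. We allow nonlinear and fractal signal sets, as well as clipping, and Theorems 1 and 2 impose no model on competing explanations.

### 2.4 Geometry of measures and of vector fields on the line

We use the decomposability bundle of Alberti and Marchese (2016) and a theorem of De Philippis and Rindler (2016). Continuity of measures along flows is a classical notion (Bogachev, 2010). The principle that a continuous group acting in one dimension is either projective or very large goes back to Lie; see Giblin and Markovic (2006) for a topological version. The Wronskian identity (4) is known in the theory of identities of vector fields (Razmyslov, 1994). Estimating a symmetry through its generator, as we do in Section 4, is also the idea behind Lie PCA (Cahill et al., 2023).

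## 3 Analysis for sensor identification and signal recovery

### 3.1 Problem formulation

**Definition 1 (Response).** A *response* with threshold $\mu\in(0,\infty]$ is an odd continuous function $\eta$ that maps $(0,\mu)$ onto $(0,1)$, is locally absolutely continuous there with $\eta'>0$ almost everywhere, and equals $1$ on $[\mu,\infty)$. It is *smooth* (*analytic*) if its restriction to $(0,\mu)$ is a $C^\infty$ (analytic) diffeomorphism.

Hard clipping, $\tanh$ and clipped gamma curves are analytic responses. Piecewise linear curves and the sRGB curve are responses. Oddness is no restriction for nonnegative signals such as images.

Let $P_x$ denote the law of $x$, and $\|\cdot\|$ the total variation norm of a measure.

**Definition 2 (Approximate scale invariance).** A random vector $x$ is *approximately scale invariant* if $\|P_{gx}-P_x\|\to0$ as $g\to1$.

This holds whenever $x=ax^0$ and the gain $a>0$ has a density conditionally on $x^0$, however narrow that density is. We assume throughout that $x$ is approximately scale invariant.

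An *explanation* of $y=\eta(x)$ is a pair $(\tilde\eta,\tilde x)$ such that $\tilde\eta$ is a response, $\tilde x$ is approximately scale invariant, and $\tilde\eta(\tilde x)$ has the law of $y$. We compare it with the truth through
$$h=\tilde\eta^{-1}\circ\eta:(0,\mu)\to(0,\tilde\mu),\qquad v(s)=\frac{h(e^s)}{e^sh'(e^s)},\quad s\in J:=(-\infty,\log\mu).\tag{2}$$

For $c,\gamma>0$, the vector $c\,\mathrm{sign}(x)|x|^\gamma$ is again approximately scale invariant. The *gamma curves* $h(u)=cu^\gamma$, which correspond to constant $v$, can therefore never be excluded. If both responses have a finite positive slope at the origin, then $\gamma=1$, and only the choice of units remains.

*Sensor identification* asks whether gamma curves are the only ambiguity. When $\mu=\infty$, it recovers every signal up to that ambiguity. When $\mu<\infty$, it reduces (1) to hard clipping at a known threshold.

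### 3.2 Sensor identification

Call an entry *active* if $0<|y_i|<1$. For $F\subset\{1,\dots,m\}$, let $P_F$ be the restriction of the law of $x_F=(x_i)_{i\in F}$ to
$$\Omega_F=\{0<|x_i|<\mu\text{ for all }i\in F\}.$$
Some relation between active entries is necessary.

**Proposition 1.** *If every $P_F$ has a density, then every response with a finite threshold is part of an explanation of $y$.*

*Proof.* Set $\tilde x_i=\tilde\eta^{-1}(y_i)$ if $|y_i|<1$, and $\tilde x_i=y_i(\tilde\mu+U_i)$ otherwise, with independent $U_i$ uniform on $(0,1)$. Then $\tilde\eta(\tilde x)=y$. The law of $\tilde x$ is a finite mixture of densities on coordinate subspaces, so it is approximately scale invariant. ∎

To describe relations without assuming a model, we use tangent spaces of measures. The *decomposability bundle* of a finite measure $\nu$ on $\mathbb R^r$ is the smallest measurable field of subspaces $V_\nu(x)$, up to $\nu$-null sets, with the following property. Whenever an integral $\int\mathcal H^1|_{E_t}\,dt$ of length measures on rectifiable sets is absolutely continuous with respect to $\nu$, the tangent to $E_t$ lies in $V_\nu$ at almost every point of almost every $E_t$. We write $V_F$ for the bundle of the law of $x_F$.

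**Definition 3.** The entry $x_i$ is *redundant* if $e_i\notin V_F(x_F)$ for some set $F\ni i$ of active entries.

For example, $x_i$ is almost surely redundant on any event where it is active and equals a given $C^1$ function of other active entries. In general, redundant entries occur with positive probability exactly when the hypothesis of Proposition 1 fails. Both statements follow from the facts recalled in Appendix A.1.

A curve cannot be identified at levels that the data never probe, unless its regularity fills the gap. We therefore consider three situations.

- **(a)** The responses $\eta,\tilde\eta$ are analytic, and with positive probability some entry is redundant.
- **(b)** The responses are smooth, and every open subinterval of $(0,\mu)$ contains, with positive probability, the modulus of a redundant entry.
- **(c)** The responses are arbitrary, and $x=ax^0$, where $a$ is independent of $x^0$ and its law is equivalent to Lebesgue measure on an interval $(g_{\min},g_{\max})\subset(0,\infty)$. For every $u\in(0,\mu)$, with positive probability some redundant entry satisfies $g_{\min}|x_i^0|<u<|x_i|$.

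For complex $\lambda\ne0$, put $\psi_\lambda(u)=u|u|^\lambda$, and put $\psi_0(u)=u\log|u|$. These functions act entrywise. We say that $x$ has a *hidden symmetry* of exponent $\lambda$ if, for every $F$, the real and imaginary parts of $\psi_\lambda(x_F)$ belong to $V_F(x_F)$ at $P_F$-almost every point.

**Theorem 1 (All possible ambiguities).** *Assume that*
$$\mathbb P(|x_i|=c|x_j|\neq0)=0\quad\text{for all }i\ne j,\ c>0.\tag{3}$$
*Let $(\tilde\eta,\tilde x)$ be an explanation of $y$, and assume (a), (b) or (c). Then $h$ is analytic. Either $h$ is a gamma curve, or*
$$v(s)=\alpha+\beta e^{\lambda s},\qquad v(s)=\alpha+\beta s,\qquad\text{or}\qquad v(s)=\alpha+\beta\cos(\lambda s+\varphi),$$
*with $\beta\ne0$ and $\lambda>0$. In these three cases $x$ has a hidden symmetry, of exponent $\lambda$, $0$ and $\mathrm i\lambda$ respectively.*

For analytic responses and under (3), this gives a dichotomy. Either every response with a finite threshold explains the data, or those that do belong to three explicit finite-dimensional families.

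**Remark 1.** All three families occur. Consider in $(0,\mu)^3$ or $(0,\mu)^4$ the hypersurfaces
$$x_1^{-\lambda}+x_2^{-\lambda}=2x_3^{-\lambda},\qquad x_1x_2=x_3^2,\qquad \text{cross-ratio}(x_1^{\mathrm i\lambda},\dots,x_4^{\mathrm i\lambda})=-1.$$
Each is tangent both to the radial field and to the field $(x_iv(\log x_i))_i$, for any $v$ in the corresponding family. If $v>0$ on $J$ and $x$ has a density on the hypersurface, then $x$ and $h(x)$ are both approximately scale invariant. Thus $(\eta\circ h^{-1},h(x))$ is an explanation.

These examples are aligned with the coordinate axes in a special way. Following Sechaud et al. (2026), we now give the model a generic orientation.

**Theorem 2 (Sharp threshold).** *Let $z\in\mathbb R^n$ be approximately scale invariant and take values in a set of Hausdorff dimension at most $k$. Assume that every line through the origin has probability zero. For almost every $A\in\mathbb R^{m\times n}$, the signal $x=Az$ satisfies (3), and the following hold for all responses $\eta$.*

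1. *Almost surely, if a measurement has more than $k$ active entries, then all of them are redundant.*
2. *If $(\tilde\eta,\tilde x)$ is any explanation of $y$, and (a), (b) or (c) is fulfilled by the active entries of such measurements, then $h$ is a gamma curve.*

Neither $A$, $k$ nor the signal set has to be known. The theorem applies with probability one to a Gaussian matrix.

The threshold cannot be lowered. If $z$ has a density on a $k$-dimensional subspace, then any $k$ entries of $Az$ have a joint density for almost every $A$. If measurements have at most $k$ active entries, Proposition 1 applies.

**Remark 2.** Only part of the data needs to be structured. Suppose the hypotheses hold for one component, of any positive weight, of an approximately scale invariant mixture. Then the conclusions about $h$ still hold, by Lemma 1(i).

Additive white Gaussian noise of unknown variance is also harmless for identification. Since $y$ is bounded, dividing characteristic functions shows that the noisy law determines both the variance and the law of $y$.

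### 3.3 Model identification and signal recovery

If every sample is clipped, the peaks of the signals are never seen, and some structure is needed to determine them. Call $\tilde x$ an *analytic generative model* if $\tilde x=\Gamma(\theta)$, where $\Gamma$ is analytic on a connected analytic manifold and $\theta$ has full support there.

**Theorem 3.** *Let $\mathcal Z\subset\mathbb R^n\setminus\{0\}$ be the cone over a compact analytic submanifold of the sphere, with $\dim\mathcal Z=k$. Let $z$ be as in Theorem 2, with compact support in $\mathcal Z$. The following holds for almost every $A$.*

*Suppose that every signal in the support of $x=Az$ has more than $2k$ unsaturated entries, and that each entry is unsaturated with positive probability. Let $(\tilde\eta,\tilde x)$ be as in Theorem 2(2), where $\tilde x$ is an analytic generative model and both responses have a finite positive slope at the origin. Then, for some $c>0$, we have $\tilde\eta(cu)=\eta(u)$ and $\tilde x$ has the law of $cx$. Moreover, $\eta$ is injective on the support of $x$.*

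*Proof.* By Theorem 2 and a change of units, we may assume $\tilde\eta=\eta$.

The secant and tangent vectors of $\mathcal Z$ form a set of dimension at most $2k$. By Whitney's argument (see Sauer et al., 1991), for almost every $A$ each row submatrix $A_F$ with $|F|>2k$ is an injective immersion of $\mathcal Z$ that does not vanish on it. By homogeneity and compactness, it is an analytic embedding.

Let $S$ be the support of $x$. Two points of $S$ with the same measurement agree on more than $2k$ entries, so $\eta$ is injective on $S$. The support of $y$ is the compact set $\eta(S)$. Hence for each $\theta$ there is a unique $T(\theta)\in S$ with $\eta(T(\theta))=\eta(\Gamma(\theta))$.

Let $F$ be the unsaturated set of $\Gamma(\theta_0)$. Near $\theta_0$ we have $T=A(A_F|_{\mathcal Z})^{-1}\Gamma_F$, so $T$ is analytic. For each $i$, we have $T_i=\Gamma_i$ on the nonempty open set $\{|\Gamma_i|<\mu\}$, and therefore everywhere. Thus $\tilde x=(\eta|_S)^{-1}(\eta(\tilde x))$, which has the law of $x$. ∎

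## 4 Self-supervised learning approach

### 4.1 Loss function

The problem becomes convex when a smooth response is described by its effect on gain. Define the odd function $w_*$ by $w_*(\eta(u))=u\eta'(u)$. A small change of gain moves each active entry $y_i$ at speed $w_*(y_i)$, and
$$\eta^{-1}(t)=\eta^{-1}(1/2)\exp\int_{1/2}^t\frac{d\tau}{w_*(\tau)},\qquad 0<t<1.$$
Knowing $w_*$ up to a factor is thus the same as knowing $\eta$ up to gamma.

A *test function* is a function $f(y_F)$, for some $F$, with $|f|\le1$, that is smooth and compactly supported in $\{0<|y_i|<1,\ i\in F\}$. For $w\in C^\infty(0,1)$, extended as an odd function, set
$$D_wf(y)=\sum_{i\in F}w(y_i)\,\partial_if(y_F),\qquad \mathcal L(w)=\sup_f\mathbb E\,D_wf(y).$$

Let $\mathcal C$ be a compact convex subset of $C^\infty(0,1)$ whose elements satisfy $w(1/2)=1$. Given measurements $y^1,\dots,y^N$, define
$$\hat{\mathcal L}_M(w)=\sup_f\frac1N\sum_{l=1}^ND_wf(y^l),$$
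where $f$ ranges over the test functions for which $D_{w'}f$ is $M$-Lipschitz for all $w'\in\mathcal C$. Both losses are convex in $w$.

### 4.2 Consistency

**Theorem 4.** *In the setting of Theorem 2, let $\eta$ be smooth, and let the measurements with more than $k$ active entries fulfil the condition on levels in (b). Assume $\|P_{gx}-P_x\|\le\Lambda|\log g|$ for all $g>0$.*

1. *$\mathcal L(w_*)\le\Lambda$, and $\mathcal L(w)=\infty$ unless $w$ is a multiple of $w_*$.*
2. *Suppose $\bar w=w_*/w_*(1/2)\in\mathcal C$. Let $\epsilon_N$ be the 1-Wasserstein distance from the empirical law of the data to the law of $y$. If $M_N\to\infty$ and $M_N\epsilon_N$ is bounded, then any minimizers $\hat w_N$ of $\hat{\mathcal L}_{M_N}$ over $\mathcal C$ converge to $\bar w$.*

The invariance assumption holds when the logarithm of an independent gain has a density of bounded variation. Part 2 allows noise and quantization errors that vanish as $N$ grows.

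*Proof.* We have $\mathbb E D_{w_*}f(y)=\frac d{dt}\mathbb Ef(\eta(e^tx_F))|_{t=0}\le\Lambda$.

Suppose $\mathcal L(w)<\infty$, and let $\phi_t$ be the flow of the field $(w(y_i))_{i\in F}$. Let $\nu$ be the law of $y_F$ multiplied by a smooth cutoff with compact support in the active region. The product rule gives $|\int D_wf\,d\nu|\le C\sup|f|$ for all smooth $f$. Applying this to $f\circ\phi_t$ and integrating in $t$ gives $\|\phi_{t*}\nu-\nu\|\le C|t|$ for small $t$.

Pulling back by $\eta$, we see that $v(s)=(w/w_*)(\eta(e^s))$ satisfies the hypotheses of Proposition 2 in Appendix A. Proposition 3 in Appendix B excludes hidden symmetries, so $v$ is constant.

For part 2, fix a test function $f$. It is admissible for large $N$, and then
$$\mathbb ED_{\hat w_N}f(y)\le\hat{\mathcal L}_{M_N}(\hat w_N)+M_N\epsilon_N\le\hat{\mathcal L}_{M_N}(\bar w)+M_N\epsilon_N\le\mathcal L(\bar w)+2M_N\epsilon_N.$$
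Every limit point of $(\hat w_N)$ therefore has finite loss, and equals $\bar w$ by part 1. Compactness of $\mathcal C$ concludes the proof. ∎

## 5 Examples

### 5.1 Audio

Theorem 1 needs no random matrix. Consider $K\ge2$ sinusoids,
$$x_t=\sum_{j=1}^K\mathrm{Re}(c_je^{\mathrm i\omega_jt}),$$
where $(c,\omega)\in\mathbb C^K\times(0,\pi)^K$ has any density. For almost every $\omega$, the samples $x_t$ are pairwise nonproportional linear forms in $c$, so (3) holds.

The Hankel matrix of $4K+1$ consecutive samples has size $2K+1$ and rank $2K$. The gradient of its determinant is a nonzero multiple of the coefficient vector $p$ of $\prod_j(Z^2-2Z\cos\omega_j+1)^2$. These coefficients are analytic in $\omega$ and nonzero at $\omega=0$, hence almost surely nonzero. All samples in an active window of length $4K+1$ are therefore redundant.

Suppose that such windows occur with positive probability. A hidden symmetry would give $\sum_tp_t\psi_\lambda(x_t)=0$ for a generic $\omega$ and a set of $c$ of positive measure, hence for an open set of $c$.

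- If $\lambda=0$ or $\lambda\notin\mathbb Z$, the terms have distinct branch points along a generic line, so they cannot cancel.
- If $\lambda$ is a positive integer, expand in $c$ and $\bar c$. A polynomial $\sum_t\pm p_tZ^t$ of degree $4K$ must then vanish at all products of $\lambda+1$ of the numbers $e^{\pm\mathrm i\omega_j}$. There are at least $2K^2+1>4K$ distinct such products, which is impossible.

Thus such windows identify any analytic response up to gamma. They identify smooth or arbitrary responses when they cover the levels as in (b) or (c).

### 5.2 HDR

The camera curves used by Sechaud et al. (2026) are $(1+\sigma)u^\lambda/(u^\lambda+\sigma)$, clipped at $1$. Two of them, with exponents $\lambda$ and $\tilde\lambda$, are related by an $h$ for which $h(u)^{-\tilde\lambda}$ is affine in $u^{-\lambda}$. When the values of $\sigma$ differ, this is the first family of Theorem 1. Hence $\sigma$ cannot be identified on the first cone of Remark 1. Under the hypotheses of Theorem 2 it can, even without knowing that the curve has this form.

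## 6 Conclusion

Approximate invariance to amplitude can replace knowledge of the sensor as well as ground truth. For generic low-dimensional models, the response is identified as soon as the unsaturated entries outnumber the dimension. For analytic models, more than twice that dimension suffices to identify the signal distribution and recover the signals.

The results concern a response shared by all entries, and they require some exact redundancy, as Proposition 1 shows they must. We have proved consistency but no convergence rate, and we have not tested the loss numerically.

## A Appendix: Proof of Theorem 1

We first show that the two amplitude flows and their brackets are tangent to the data. This forces a differential equation on smooth $v$. We then show that $v$ is automatically analytic in case (c).

### A.1 Tangent fields

We use the following facts about the decomposability bundle.

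- **(V1)** If $\nu'\ll\nu$, then $V_{\nu'}=V_\nu$ holds $\nu'$-a.e. (Alberti and Marchese, 2016, Section 2).
- **(V2)** If $\Phi$ is a diffeomorphism, then $V_{\Phi_*\nu}(\Phi(x))=D\Phi(x)V_\nu(x)$ a.e. This follows from the definition.
- **(V3)** At $\nu$-a.e. point of a $C^1$ submanifold, $V_\nu$ is contained in the tangent space. If $\nu$ has a density, then $V_\nu=\mathbb R^r$ a.e. (ibid., Section 2).
- **(V4)** At $\nu$-a.e. point of a Lebesgue null set, $V_\nu\ne\mathbb R^r$ (ibid., Theorem 1.1, together with De Philippis and Rindler, 2016, Theorem 1.14).
- **(V5)** A field $\tau\in L^1(\nu)$ lies in $V_\nu$ a.e. if and only if it is the Radon–Nikodym density, with respect to $\nu$, of a finite vector measure whose divergence is a finite measure (Alberti and Marchese, 2016, Section 6). We need this only for measurability in Appendix B.

Let $\phi_t$ be a continuous local flow acting entrywise on an open set. A finite measure $\nu$ is *continuous along* $\phi$ if $\|\phi_{t*}(\nu|_K)-\nu|_K\|\to0$ as $t\to0$, for every compact $K$ in that set.

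**Lemma 1.** *Approximate scale invariance is equivalent to continuity along $x\mapsto e^tx$. If $\nu$ is continuous along $\phi$, then:*

*(i) so is every finite $\nu'\ll\nu$;*

*(ii) $\nu(N)=0$ for every Borel set $N$ that meets each orbit in a null set of times;*

*(iii) if the velocity $X(x)=\partial_t\phi_t(x)|_{t=0}$ exists $\nu$-a.e., then $X\in V_\nu$ a.e.*

*Proof.* If $\|\phi_{t*}\nu-\nu\|\to0$, the same holds for $f\nu$ when $f$ is continuous with compact support. By density it holds for all $f\in L^1(\nu)$. Together with inner regularity, this gives the first assertion and (i).

We may now assume that $\nu$ has compact support. Put $\bar\nu=\int_{-\epsilon}^\epsilon\phi_{t*}\nu\,dt$. If $\bar\nu(N)=0$, then $\phi_{t*}\nu(N)=0$ for arbitrarily small $t$, so $\nu(N)=0$. Thus $\nu\ll\bar\nu$, which gives (ii).

Let $D_j$ be the set where $X$ exists and $0<|X|\le j$. The set $E_x=\{\phi_t(x):|t|<\epsilon\}\cap D_j$ is rectifiable, with tangent $X$ and length at most $2\epsilon j$. By the area formula, $\bar\nu|_{D_j}$ is equivalent to $\int\mathcal H^1|_{E_x}\,d\nu(x)$. Hence $X\in V_{\bar\nu}$ a.e. on each $D_j$, and (V1) gives (iii). ∎

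**Lemma 2.** *Let $X,Y$ be smooth fields. If $\nu$ is continuous along the flow of $X$ and $Y\in V_\nu$ a.e., then $[X,Y]\in V_\nu$ a.e.*

*Proof.* We may assume compact support. Put $\nu_t=\phi_{t*}\nu$. By (V2), $\phi_{t*}Y\in V_{\nu_t}$ holds $\nu_t$-a.e. By (V1), $V_{\nu_t}=V_\nu$ a.e. for the measure $\min(\nu,\nu_t)$. Therefore
$$\nu\{\phi_{t*}Y\notin V_\nu\}\le\|\nu_t-\nu\|.$$
Choose $t_j\to0$ so that these bounds are summable. For almost every $x$, the vectors $(Y-\phi_{t_j*}Y)(x)/t_j$ eventually lie in $V_\nu(x)$. Their limit is $[X,Y](x)$. ∎

### A.2 Smooth responses

Write $s_i=\log|x_i|$. For a function $f$ on $J$, define on $\Omega_F$ the field
$$X_f(x)=(x_if(s_i))_{i\in F}.$$
In the coordinates $s_i$ this is $\sum_if(s_i)\partial_{s_i}$. Hence $[X_f,X_g]=X_{[f,g]}$, where $[f,g]=fg'-f'g$. The field $X_1$ generates the dilations, so each $P_F$ is continuous along its flow.

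**Proposition 2.** *Assume (3). Let $v\in C^\infty(J)$ be such that every $P_F$ is continuous along the flow of $X_v$. Assume either the condition on $x$ in (b), or that $v$ is analytic and the condition on $x$ in (a) holds. Then $v'''=\kappa v'$ for a real constant $\kappa$. If $v$ is not constant, then $x$ has a hidden symmetry.*

*Proof.* Let $\mathfrak g$ be the Lie algebra generated by $1$ and $v$. By Lemmas 1 and 2, $X_f\in V_F$ holds $P_F$-a.e. for each $f\in\mathfrak g$.

**Multiplication by a Wronskian.** For smooth functions $a,b,c,f$,
$$[a,[[b,c],f]]+[b,[[c,a],f]]+[c,[[a,b],f]]=-2\,\mathrm{Wr}(a,b,c)\,f,\tag{4}$$
where $\mathrm{Wr}$ is the Wronskian. Indeed, with $d=[b,c]$,
$$[a,[d,f]]=ad\,f''-a'd\,f'+(a'd'-ad'')f.$$
The cyclic sums of $ad$ and $a'd$ vanish. Those of $a'd'$ and $ad''$ are $-\mathrm{Wr}$ and $\mathrm{Wr}$.

Apply (4) to $1$, $v$ and $v'=[1,v]$, whose Wronskian is
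$$W=v'v'''-(v'')^2.$$
It shows that $\mathfrak g$ is stable under multiplication by $W$. Consequently, at $P_F$-almost every point,
$$\big(x_j\,\pi(W(s_j))\big)_{j\in F}\in V_F(x_F)\quad\text{for every polynomial }\pi.\tag{5}$$

**Separating the entries.** Let $I\subset J$ be an open interval on which $W'\ne0$. Since $W$ is injective on $I$, the sets
$$T_c=\{s\in J:\ s+c\in I,\ W(s+c)=W(s)\},\qquad c\in\mathbb R,$$
are pairwise disjoint. They are therefore null for all $c$ outside a countable set $C_0$.

For $j\neq i$, consider the set $\{s_i\in I,\ W(s_i)=W(s_j)\}$. Its part with $s_i-s_j\in C_0$ is $P_F$-null by (3). The rest meets every ray in a null set, so it is $P_F$-null by Lemma 1(ii).

Thus, almost surely, $W'(s_i)\ne0$ implies $W(s_j)\ne W(s_i)$ for all $j\in F\setminus\{i\}$. Choosing $\pi$ in (5) to vanish at these $W(s_j)$ but not at $W(s_i)$ gives $e_i\in V_F(x_F)$. In other words, *$W'(s_i)=0$ at almost every redundant entry.*

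In case (b), it follows that $W'\equiv0$. In case (a), a nonzero analytic $W'$ would have countably many zeros, which the $s_i$ avoid almost surely by Lemma 1(ii). So again $W'\equiv0$.

**Solving the equation.** Put $f=v'$, and suppose $f\not\equiv0$. The equation $W'=0$ reads $ff'''=f'f''$. On each component of $\{f\ne0\}$, we get $f''=\kappa f$ for some constant $\kappa$.

If a component has an endpoint in $J$, then $f'\ne0$ there, by uniqueness for this linear equation. The constant $W=ff''-(f')^2$ is then negative, so all zeros of $f$ are simple. At each zero, the constants on the two sides both equal $f'''/f'$. Hence one $\kappa$ works on all of $J$.

If $\kappa=\lambda^2\ne0$, with $\lambda$ real or imaginary, then $v''\pm\lambda v'$ are multiples of $e^{\pm\lambda s}$, and they are not both zero. The complex span of $\mathfrak g$ thus contains $e^{\lambda s}$ or $e^{-\lambda s}$. If $\kappa=0$, then $v$ is a polynomial of degree one or two, and $s\in\mathfrak g$. Since $X_{e^{\lambda s}}=\psi_\lambda$ and $X_s=\psi_0$, each case gives a hidden symmetry. ∎

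**Proof of Theorem 1 in cases (a) and (b).** Extend $h$ as an odd function. It maps $P_F$ to the corresponding measure of $\tilde x$, which is continuous along dilations. Hence $P_F$ is continuous along
$$\phi_t(x)=h^{-1}(e^th(x)).\tag{6}$$
The velocity of this flow is $X_v$, with $v$ given by (2).

By Proposition 2, $v$ lies in the span of $\{1,e^{\lambda s},e^{-\lambda s}\}$, of $\{1,s,s^2\}$, or of $\{1,\cos\lambda s,\sin\lambda s\}$, with $\lambda>0$. The function $H(s)=\log h(e^s)$ satisfies $H'=1/v$ and tends to $-\infty$ as $s\to-\infty$. So $1/v$ is not integrable at $-\infty$, which excludes the terms $e^{-\lambda s}$ and $s^2$.

This gives the list in the theorem. The complex span of $1,v,v'$ contains $e^{\lambda s}$, $s$ or $e^{\mathrm i\lambda s}$ respectively, which gives the exponents. ∎

### A.3 Arbitrary responses

The proof in case (a) used the analyticity of the responses only through that of $h$. It therefore suffices to show that $h$ is analytic in case (c).

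A continuous increasing function with almost everywhere positive derivative has a locally absolutely continuous inverse. Hence $h$ and $h^{-1}$ are locally absolutely continuous, and $0<v<\infty$ a.e. Active entries have densities by Lemma 1(ii), so the flow (6) has velocity $X_v$ at $P_F$-almost every point. Lemma 1(iii) gives $X_1,X_v\in V_F$ there.

Fix $s_*\in J$. We show that $v$ agrees a.e. with an analytic function near $s_*$.

**Step 1: a functional equation.** The law of $x_F$ is absolutely continuous with respect to that of $bx_F^0$, where $b$ is an independent log-normal variable. The latter law is equivalent to all its dilates. By (V1), (V2) and Fubini's theorem, for almost every $x^0$ the space $V_F(gx_F^0)$ is the same for almost all $g\in(g_{\min},g_{\max})$.

Put $\zeta_j=\log|x_j^0|$. By (c) and countable additivity, there are a set $F\ni i$, a bounded open interval $\Xi\subset(\log g_{\min},\log g_{\max})$, and an event $E$ of positive probability depending only on $x^0$, on which
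$$\zeta_j+\Xi\subset J\ \ (j\in F),\qquad s_*\in\zeta_i+\Xi,\qquad e_i\notin V_F.$$
Take a measurable normal to $V_F$ with nonzero $i$-th entry, and pair it with $X_v$. This gives random coefficients $p_j$, with $p_i\neq0$, such that on $E$
$$\sum_{j\in F}p_j\,v(\zeta_j+\xi)=0\quad\text{for a.e. }\xi\in\Xi.$$
Below, shrinking $E$ always means passing to a subevent of positive probability.

**Step 2: removing singular ratios.** For $j\ne l$, let $N$ be a Lebesgue null set that carries the singular part of the law of $\zeta_j-\zeta_l$. On $E\cap\{\zeta_j-\zeta_l\in N\}$, the pair $(x_j,x_l)$ lies in a null subset of the plane. By (V4), the fields $X_1$ and $X_v$ for this pair are parallel. That is,
$$v(\zeta_j+\xi)=v(\zeta_l+\xi)\quad\text{for a.e. }\xi\in\Xi.$$

By (3), almost every such $\zeta$ is a limit of other such vectors with different values of $\zeta_j-\zeta_l$. Comparing their equations shows that $v$ has arbitrarily small periods on compact subintervals of $\zeta_l+\Xi$. So $v$ is a.e. constant on $\zeta_l+\Xi$.

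Let $S$ be the set of $j$ such that $p_j\ne0$ and $v$ is not a.e. constant on $\zeta_j+\Xi$. Shrink $E$ so that $S$ is fixed. If $i\notin S$, we are done. Otherwise, on $E$,
$$\sum_{j\in S}p_j\,v(\zeta_j+\xi)=p_0\quad\text{for a.e. }\xi\in\Xi,\tag{7}$$
where $p_0$ does not depend on $\xi$. Moreover, $\zeta_j-\zeta_l$ has a density on $E$ for all distinct $j,l\in S$.

Shrink $E$ so that $|p_0|\le C$ and $1/C\le|p_j|\le C$ for $j\in S$. Shift $\zeta$ and $\Xi$ by opposite constants, and shrink $E$ to a neighborhood of a typical value $\zeta^*$. We may then assume, for some $\delta>0$,
$$\zeta_i^*=s_*,\qquad|\zeta_j-\zeta_j^*|<\delta,\qquad\Xi=(-5\delta,5\delta).$$

**Step 3: $v$ is locally bounded.** Fix $j\in S$. For a.e. $t$ with $|t-\zeta_j^*|<4\delta$, equation (7) gives, almost surely on $E$,
$$|v(t)|\le C^2\Big(1+\sum_{l\in S\setminus\{j\}}|v(t+\zeta_l-\zeta_j)|\Big).$$
The arguments on the right lie in a fixed bounded subset of $J$, and their densities are translates of fixed integrable functions. For large $L$, the probability on $E$ that some term of the sum exceeds $L$ is therefore less than $\mathbb P(E)$, uniformly in $t$. Thus $|v(t)|\le C^2(1+|S|L)$.

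**Step 4: the translates of $v$ span a finite-dimensional space.** Add to all the $\zeta_j$ one independent variable, uniform on $(-\delta,\delta)$. Now $|\zeta_j-\zeta_j^*|<2\delta$, equation (7) holds for a.e. $|\xi|<4\delta$, and each pair $(\zeta_j,\zeta_l)$ has a density on $E$. Shrink $E$ so that these pair densities are bounded.

We can also make the marginal densities bounded below where they are nonzero. Cycle through $j\in S$ indefinitely, each time deleting from $E$ the outcomes at which the current density of $\zeta_j$ on $E$ is less than $c$. Each value of $\zeta_j$ is deleted at most once, so the total probability lost is at most $4\delta|S|c$. For small $c$, an event of positive probability remains. On it, $\zeta_j$ takes values in a set $E_j$ where its density is at least $c$.

For $\rho\in C_c^\infty(-2\delta,2\delta)$, put
$$v_\rho(s)=\int v(s+\xi)\rho'(\xi)\,d\xi.$$
By Step 3, this function is smooth and bounded for $|s-\zeta_j^*|<2\delta$. By (7), $\sum_{j\in S}p_jv_\rho(\zeta_j)=0$ on $E$. Divide by $p_j$ and condition on $E$ and on $\zeta_j$. This yields
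$$v_\rho(s)=\sum_{l\in S\setminus\{j\}}\int_{E_l}k_{jl}(s,t)\,v_\rho(t)\,dt\quad\text{for a.e. }s\in E_j,$$
with bounded kernels $k_{jl}$ that do not depend on $\rho$.

The tuple $(v_\rho|_{E_j})_j$ is thus fixed by a Hilbert–Schmidt operator on $\bigoplus_jL^2(E_j)$. The fixed space of a compact operator has finite dimension. Hence the linear map $\rho\mapsto v_\rho|_{E_i}$ has finite rank.

**Step 5: analyticity.** Choose a density point $s_0$ of $E_i$ with $|s_0-s_*|<2\delta$. If $v_\rho=0$ a.e. on $E_i$, then all derivatives of $v_\rho$ vanish at $s_0$. The functionals $\rho\mapsto v_\rho^{(d)}(s_0)$, for $d\ge0$, therefore vanish on a common subspace of finite codimension, so they are linearly dependent.

Up to sign, these functionals are the distributional derivatives $v^{(d+1)}(s_0+\cdot)$. Thus $v$ solves a nontrivial linear differential equation with constant coefficients on $(s_0-2\delta,s_0+2\delta)$. This interval contains $s_*$.

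Since $s_*$ was arbitrary, $v$ agrees a.e. with an analytic function on $J$. That function has no zero, because $1/v=H'$ is locally integrable. As $H$ is locally absolutely continuous, $H$ and $h$ are analytic. ∎

## B Appendix: Proof of Theorem 2

Two independent copies $z,z'$ are almost surely linearly independent. By Fubini's theorem, for almost every $A$ the vectors $x=Az$ and $x'=Az'$ almost surely have nonzero entries and satisfy
$$x_ix_j'\ne\pm x_jx_i'\qquad(i\ne j).\tag{8}$$
This implies (3).

The next proposition gives part 1 of the theorem. It also excludes hidden symmetries whenever more than $k$ entries are active with positive probability, so part 2 follows from Theorem 1.

**Proposition 3.** *For almost every $A$ and every $F$ with $|F|>k$:*

1. *almost surely, $e_i\notin V_F(x_F)$ for all $i\in F$;*
2. *for every $\lambda\in\mathbb C$, almost surely $\psi_\lambda(x_F)$ is outside the complex span of $V_F(x_F)$.*

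*Proof.* Fix $F$ and put $r=|F|$. Lemma 1(ii) implies $k\ge1$, so $r\ge2$.

**Reduction to invertible matrices.** Let $\mathcal B$ be the set of $B\in\mathbb R^{r\times n}$ for which the conclusion fails when $x_F=Bz$. By (V1) and (V5), $B\in\mathcal B$ exactly when there exist

- a nonzero measure $\nu\le P_{Bz}$, supported on a compact set where the field under consideration is continuous, and
- a finite complex vector measure with finite divergence, whose density with respect to $\nu$ is that field, namely some $e_i$ or some $\psi_\lambda$.

These are Borel conditions on $B$, $\lambda$ and the two measures. So $\mathcal B$ is a projection of a Borel set, and is Lebesgue measurable. Invertible linear maps preserve null sets. By Fubini's theorem, it thus suffices to show that for almost every $B$, we have $GB\notin\mathcal B$ for almost every $G\in\mathrm{GL}_r(\mathbb R)$.

By (8), we may assume that independent copies $b,b'$ of $Bz$ are almost surely linearly independent. Their law $\nu$ is concentrated on a set of dimension at most $k<r$. By (V4), there is a Borel field $p(b)\ne0$ orthogonal to $V_\nu(b)$. By Lemma 1(iii), $p(b)\perp b$. Put
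$$x=Gb,\qquad q=G^{-\top}p(b),\qquad x'=Gb',\qquad q'=G^{-\top}p(b').$$
By (V2), $q$ is orthogonal to $V_{G_*\nu}(x)$. For fixed $b$, all entries of $q$ are nonzero for almost every $G$. Fubini's theorem gives assertion 1.

If assertion 2 fails for $G$, then for a set of pairs $(b,b')$ of positive probability the system
$$\sum_iq_i\psi_\lambda(x_i)=0,\qquad\sum_iq_i'\psi_\lambda(x_i')=0\tag{9}$$
has a solution $\lambda$. It therefore suffices to fix linearly independent $b,b'$ and show that (9) is solvable only for a null set of $G$. We may assume that the $|x_i|$ are nonzero and distinct, and that the ratios $x_i'/x_i$ are nonzero and distinct.

**Integer exponents.** The group $\mathrm{GL}_r(\mathbb R)$ acts transitively on the manifold of pairs $(x,q)$ of nonzero orthogonal vectors. So $G\mapsto(x,q)$ is a submersion onto that manifold, and preimages of null sets are null.

For fixed $\lambda\in\mathbb Z$, the vector $\psi_\lambda(x)$ is not parallel to $x$. The first equation in (9) thus confines $q$ to a proper subspace of $x^\perp$, and holds only for a null set of $G$. There are countably many such $\lambda$.

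**Other exponents.** Choose $\ell$ with $\langle\ell,b\rangle=0$ and $\langle\ell,b'\rangle=1$, and set $T_t=I+t\,b\ell^\top$. Replacing $G$ by $GT_t$ leaves $x$ and $q$ unchanged. It replaces $x'$ by $x'+tx$, and $q'$ by $q'-td$ for a fixed vector $d$.

The first equation in (9) says that the nonzero entire function $\lambda\mapsto\sum_iq_ix_i|x_i|^\lambda$ vanishes. It has countably many solutions, and they do not depend on $t$. Fix one with $\lambda\notin\mathbb Z$.

The points $t_i=-x_i'/x_i$ are distinct. On each component of their complement in $\mathbb R$, the second equation takes the form
$$\sum_iC_i\,(q_i'-td_i)\,(t-t_i)^{1+\lambda}=0,\qquad C_i\ne0.$$
Suppose that it held identically on one component. Analytic continuation once around $t_i$ multiplies the $i$-th term by $e^{2\pi\mathrm i\lambda}\ne1$ and leaves the other terms unchanged. Every term would then vanish, contradicting $q'\ne0$. So the equation has only countably many solutions $t$.

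Thus, for almost every $G$, only countably many of the matrices $GT_t$ admit a non-integer solution of (9). Each map $G\mapsto GT_t$ preserves Lebesgue measure. Integrating over $t\in(0,1)$ shows that the set of matrices admitting such a solution is null. ∎
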